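# On estimation of convex density level sets at the local minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a sample of size $n$ from a bounded density $f$ on $\mathbb R^N$, $N\ge2$, and wish to recover the level set $G=\{f\ge\lambda\}$. This set is assumed to be convex and to lie between two known concentric balls. We combine local maximizers of the empirical excess mass by a max–min rule. The resulting estimator has no bandwidth and no threshold, and is computable in polynomial time for fixed $N$. Its error in each direction obeys an exponential inequality governed by the volume of a Macbeath region of $G$. If $|f-\lambda|$ is comparable to the $\alpha$th power of the distance to $\partial G$ near $\partial G$, the exponent is sharp up to constants. The estimator then attains the local minimax rate at every convex $G$, without knowledge of $\alpha$, in all $L_p$ distances between boundaries and in the Hausdorff distance. The lower bounds allow a fixed relaxation of the class constants. The worst-case rate is $n^{-2/(4\alpha+N+1)}$ for $p\le4\alpha+N+1$ and $n^{-(p+N-1)/(p(2\alpha+N))}$ for larger $p$, with no logarithmic factor. For $p=\infty$ this closes a gap left by Tsybakov (1997).

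*AMS subject classifications.* 62G05, 62G20, 52A27.

*Key words and phrases.* Convex level set, local excess mass, Macbeath region, local minimax risk, breakdown effect.

## 1. Problem statement

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^N$, $N\ge 2$, that a level $\lambda>0$ is given, and that

$$G=\{x: f(x)\ge\lambda\}$$

is convex. We ask how accurately a given point of $\partial G$ can be located when no smoothness of $f$ or of $\partial G$ is assumed.

Write $|B|$ for the Lebesgue measure of a set $B$. Hartigan (1987) proposed to maximize the empirical excess mass

$$M_n(B)=\frac1n\sum_{i=1}^nI\{X_i\in B\}-\lambda|B|$$

over planar convex sets, and conjectured the Hausdorff rate $(\log n/n)^{2/7}$. Tsybakov (1997) studied densities that leave the level $\lambda$ like the $\alpha$th power of the distance to $\partial G$. The usual case is $\alpha=1$, and $\alpha=0$ means a jump. For $N=2$, using an upper bound of Polonik (1995), he found the optimal rate $n^{-2/(4\alpha+3)}$ for the measure of the symmetric difference. He placed the optimal Hausdorff rate between $n^{-1/(2\alpha+2)}$ and $(\log n/n)^{1/(2\alpha+2)}$, so the conjectured rate cannot hold over all convex sets. His two upper bounds use different estimators, and the second estimator needs $\alpha$. He announced analogous rates for $N>2$. He also suggested that the contrast between the two distances is an instance of the breakdown effect known in function estimation [Nemirovskii (1985), Donoho, Johnstone, Kerkyacharian and Picard (1995)].

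Later work is surveyed by Brunel (2018). Singh, Scott and Nowak (2009) adapt to $\alpha$ in the Hausdorff distance, up to logarithmic factors, over a large class of sets. Rodríguez-Casal and Saavedra-Nieves (2019) use shape restrictions together with smoothness of $f$. For the symmetric difference in models with a jump, Brunel (2013) adapts to polytopes by model selection, and Han (2021) shows that global empirical risk minimization is minimax for $N\ge4$. Berthet and Einmahl (2022) obtain cube root limits for classes of convex sets that are locally small. None of these results determines the attainable error at a given point of an arbitrary convex body. For $N\ge3$ we also know of no earlier polynomial-time estimator with the minimax rate.

We give an estimator that settles both matters when $f$ is bounded and $G$ lies between two known concentric balls.

- Theorem 1 bounds its error in every direction, for every such $f$.
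- Theorems 2 and 3 show that, for densities of order $\alpha$ at the boundary, it attains the local minimax rate at every $G$, in a whole scale of distances.
- Theorem 4 gives the worst-case rates and the point where they break down.

All bounds hold up to constants and for large $n$. The lower bounds need some room in the class constants, specified in Section 2.

Several ideas come from earlier work. The use of a separate benchmark for each convex object follows Cai and Low (2015), who treat univariate convex functions, and Cai, Guntuboyina and Wei (2018), who treat noisy support functions of planar sets. One-sided bounds derived from convexity appear in those papers and in Dümbgen (2003). Our selection rule is a relative of the max–min formulas of isotonic regression [see Deng and Zhang (2020)]. The geometry rests on Macbeath (1952), Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). The main difficulty here is that the size, shape and tilt of the window must all be chosen from the data, without paying for the number of choices.

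Let $\sigma$ be the uniform probability on the unit sphere. A star-shaped set $\{su:|u|=1,\ 0\le s\le g(u)\}$ is described by its *shape function* $g$. For two such sets put

$$d_p(G,G')=\|g-g'\|_{L_p(\sigma)},\qquad 1\le p\le\infty,$$

using the supremum for $p=\infty$. For the sets considered below, $d_1$ is comparable to the measure of the symmetric difference. The Hausdorff distance is at most $d_\infty$, and is comparable to it when both sets are convex. Replacing an estimator by a nearest convex set of our class at most doubles its error. Hence the results for $p=1$ and $p=\infty$, including the lower bounds, hold for the two classical distances.

## 2. Classes of sets and classes of densities

Fix $0<r<R$ and $f_{\max}>\lambda$. Let $\mathscr G$ be the class of closed convex sets $G$ with $B(0,r)\subseteq G\subseteq B(0,R)$. The gauge $\phi(x)=|x|/g(x/|x|)$ of such a set is a convex function, and $|\phi(x)-1|$ is comparable to the distance from $x$ to $\partial G$.

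Let $\mathscr F$ be the class of densities $f\le f_{\max}$ whose $\lambda$-level set belongs to $\mathscr G$. The *margin* of $f$ is

$$\omega_f(t)=\inf\{|f(x)-\lambda|: |\phi(x)-1|\ge t\}.$$

Given $\alpha\ge0$, $0<b_1\le\lambda/2$ and $b_2>b_1$, consider the following conditions, for $x\notin\partial G$:

C1. $|f(x)-\lambda|\ge b_1\min(|\phi(x)-1|,1)^\alpha$;

C2. $|f(x)-\lambda|\le b_2|\phi(x)-1|^\alpha$.

Let $\mathscr F_\alpha$ consist of the $f\in\mathscr F$ that satisfy both. The upper bounds use only C1, which is implied, for some $b_1$, by Tsybakov's $\alpha$-regularity. For the lower bounds, let $\mathscr F^\circ_\alpha\subseteq\mathscr F_\alpha$ be the same class with $(r,f_{\max},b_1,b_2)$ replaced by $(2r,\ f_{\max}/2,\ 2^\alpha b_1,\ 2^{-\alpha-1}b_2)$.

The letters $c,C$ denote positive constants depending only on $N,r,R,\lambda,f_{\max}$ and, where these occur, on $\alpha,b_1,b_2,p$ and the order of a moment. We assume throughout that $n$ exceeds a constant of this kind.

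For $x\in G$ put

$$K_x=(G-x)\cap(x-G),\qquad v(x)=|K_x|.$$

The *Macbeath region* $x+K_x$ is the largest subset of $G$ that is symmetric about $x$. We call $\delta(x)=1-\phi(x)$ the *depth* of $x$. The point at depth $t$ in direction $u$ is $x_{u,t}=(1-t)g(u)u$, and we write $v_u(t)=v(x_{u,t})$.

Define $\varepsilon_n(u)$ as the smallest solution $t$ of

$$n\,t^{2\alpha}v_u(t)=1.\tag{1}$$

For $p<\infty$ put

$$\Psi_{n,p}(G)=\|\varepsilon_n\|_{L_p(\sigma)}.$$

Let $\Psi_{n,\infty}(G)$ be the smallest $t\ge\sup_u\varepsilon_n(u)$ for which

$$H(t):=\int\frac{t}{v_u(t)}\exp\{-nt^{2\alpha}v_u(t)\}\,\sigma(du)\le1.\tag{2}$$

We show in Section 6 that all these quantities exist and are at most $Cn^{-1/(2\alpha+N)}$.

EXAMPLE 1 (Smooth bodies). If $\partial G$ is of class $C^2$ with positive curvature, then $v_u(t)\asymp t^{(N+1)/2}$, with constants depending on $G$. Thus

$$\Psi_{n,p}\asymp n^{-2/(4\alpha+N+1)}\quad(p<\infty),\qquad\Psi_{n,\infty}\asymp(\log n/n)^{2/(4\alpha+N+1)}.$$

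For $N=2$ and $\alpha=1$, the last expression is the rate that Hartigan conjectured for his own estimator.

EXAMPLE 2 (The cube). Here $v(x)=2^Ns_1\cdots s_N$, where $s_k$ is the distance from $x$ to the nearer facet orthogonal to the $k$th axis. Integration gives

$$\Psi_{n,p}\asymp\begin{cases}n^{-1/(2\alpha+1)},&p<2\alpha+1,\\ \big((\log n)^{N-1}/n\big)^{1/(2\alpha+1)},&p=2\alpha+1,\\ n^{-(1+(N-1)/p)/(2\alpha+N)},&p>2\alpha+1.\end{cases}$$

For $\alpha=p=1$ this is $n^{-1/3}$ in every dimension.

EXAMPLE 3 (Jumps). If $\alpha=0$, then $\Psi_{n,1}(G)\asymp|\{x\in G:v(x)\le1/n\}|$. By Bárány and Larman (1988), this is the order of the expected volume missed by the convex hull of $n$ uniform points in $G$. Theorem 2 will therefore show that, for every $G\in\mathscr G$, the observations falling outside $G$ cost only a constant factor.

## 3. A level set estimator for $\mathscr F$

Fix a direction $u$ and an orthonormal basis of $u^\perp$, chosen measurably in $u$. Write $x=(y,z)$, where $y\in\mathbb R^{N-1}$ and $z=\langle x,u\rangle$. Let $Q=\{y:|y|\le r/2\}$.

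A *window* consists of a parallelotope $W=A[-1,1]^{N-1}$ and a slope $a\in\mathbb R^{N-1}$. Here $A$ is an invertible matrix, the entries of $A$ and $a$ belong to $n^{-2}\mathbb Z$, and

$$3W\subseteq Q,\qquad|a|\le2R/r,\qquad|a\cdot y|\le r/4\ \text{ on }3W.$$

The *cells* of the window are the central cell $W_0=W/2$ and the corner cells $W_\nu=W+2A\nu$, $\nu\in\{-1,1\}^{N-1}$.

On each cell $W'$ we maximize a local excess mass, as in Tsybakov (1997):

$$\hat z(W')=\mathop{\arg\max}_{r/4\le\zeta\le2R}M_n\big(\{(y,z):y\in W',\ 0\le z\le\zeta+a\cdot y\}\big).$$

We take the smallest maximizer. The window then proposes a lower and an upper value for $g(u)$:

$$\underline z=\min_\nu\hat z(W_\nu),\qquad\overline z=3\hat z(W_0)-2\underline z.$$

For $V$ in the finite set of window volumes, let $L_V$ be the largest $\underline z$, and $U_V$ the smallest $\overline z$, among the windows with $|W|\ge V$. Define

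$$\hat g(u)=\max_V\min(L_V,U_V),\tag{3}$$

truncated to $[r,R]$. The estimator $\hat G_n$ is the set with shape function $\hat g$. It depends only on the sample and on $\lambda,r,R$.

THEOREM 1. *For every $f\in\mathscr F$, every direction $u$ and every $0<t\le1/3$,*

$$P_f\{|\hat g(u)-g(u)|>Ct\}\le C\exp\{-c\,n\,\omega_f(t)^2v_u(t)\}.$$

All proofs are in Section 6.

REMARK 1. No threshold is needed because $L_V$ is nonincreasing and $U_V$ is nondecreasing in $V$. For any $V_0$, the term $\min(L_V,U_V)$ is at most $L_{V_0}$ if $V\ge V_0$, and at most $U_{V_0}$ if $V\le V_0$. So the right-hand side of (3) lies between $L_{V_0}$ and $U_{V_0}$. Consequently, for every sample,

$$|\hat g(u)-g(u)|\le\min_V\max\{|L_V-g(u)|,\ |U_V-g(u)|\}.\tag{4}$$

Small windows may be arbitrarily noisy without affecting this bound. A large window of the wrong shape or tilt pushes $\underline z$ down and $\overline z$ up, and this offsets the number of such windows.

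## 4. Local and global optimal rates

THEOREM 2. *Let $f\in\mathscr F$ satisfy C1. Then, for all $m\ge1$, all $u$ and all $1\le p\le\infty$,*

$$E_f|\hat g(u)-g(u)|^m\le C\varepsilon_n(u)^m,\qquad E_f\,d_p(\hat G_n,G)^m\le C\,\Psi_{n,p}(G)^m.$$

Each $G$ admits matching lower bounds. We write $G'$ and $g'$ for the level set and shape function of a density $f'$.

THEOREM 3. *There is a constant $t_0>0$ such that the following statements hold for every $f\in\mathscr F^\circ_\alpha$.*

(i) *For every $u$ and $0<t\le t_0$ there is $f'\in\mathscr F_\alpha$ such that every estimator $\tilde g(u)$ satisfies*

$$P_f\{|\tilde g(u)-g(u)|\ge ct\}+P_{f'}\{|\tilde g(u)-g'(u)|\ge ct\}\ge\tfrac12\exp\{-Cnt^{2\alpha}v_u(t)\}.$$

(ii) *Let $1\le p\le\infty$ and $\mathscr N=\{f'\in\mathscr F_\alpha:d_p(G',G)\le\Psi_{n,p}(G)\}$. Then*

$$\inf_{\tilde G}\sup_{f'\in\mathscr N}E_{f'}\,d_p(\tilde G,G')\ge c\,\Psi_{n,p}(G).$$

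Part (ii) is what we mean by local minimaxity. The risk of $\hat G_n$ at $f$ cannot be improved uniformly, by more than a constant, even on a ball whose radius is the benchmark $\Psi_{n,p}(G)$ itself.

For the worst case, put $p^*=4\alpha+N+1$ and

$$\psi_{n,p}=\begin{cases}n^{-2/(4\alpha+N+1)},&1\le p\le p^*,\\ n^{-(1+(N-1)/p)/(2\alpha+N)},&p^*\le p\le\infty.\end{cases}$$

THEOREM 4. *For all $G\in\mathscr G$ and $1\le p\le\infty$ we have $\Psi_{n,p}(G)\le C\psi_{n,p}$. Suppose in addition that the level sets of the densities in $\mathscr F^\circ_\alpha$ include a ball and a polytope. Then $\psi_{n,p}$ is the minimax rate on $\mathscr F_\alpha$ in the distance $d_p$, and $\hat G_n$ attains it.*

The additional assumption holds if $2r<R$, $\lambda|B(0,2r)|<1$, $b_1$ is small, and $b_2$ and $f_{\max}$ are large. To see this, let $G$ be a ball or a polytope slightly larger than $B(0,2r)$. Take $f=\lambda+b(1-\phi)^\alpha$ on $G$ and $f=(\lambda-b'(\phi-1)^\alpha)_+$ outside, with $b'$ large and $b$ fixed by normalization.

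Theorem 3 of Tsybakov (1997) gives the Hausdorff lower bound $n^{-1/(2\alpha+2)}$ on his planar class $\mathscr F_{\mathrm{conv},\alpha}$. Our upper bound applies to that class, so we obtain the following.

COROLLARY. *The optimal Hausdorff rate on $\mathscr F_{\mathrm{conv},\alpha}$ is exactly $n^{-1/(2\alpha+2)}$. One estimator, which does not depend on $\alpha$, attains both this rate and the optimal rate for the symmetric difference.*

REMARK 2. The breakdown occurs at $p=p^*$. Below this value a ball is least favorable, and above it a polytope is. On Besov classes, logarithmic factors appear at and beyond the critical exponent. Here they do not, because a convex body has only a bounded number of sharp corners. Lemma 5 below makes this quantitative.

## 5. Extensions

E1. There are $O(n^{2N(N-1)})$ windows, and each $\hat z(W')$ is found by sorting. Thus $\hat g(u)$ is computable in polynomial time for fixed $N$. To obtain the whole set, compute $\hat g$ on an $n^{-2}$-net of the sphere and use the value at the nearest net point. Theorem 2 remains true for this version. Indeed, $g$ is Lipschitz, $\varepsilon_n\ge c/n$, and Lemma 4 is uniform over the directions within $ct$ of a given one. The degree of the polynomial is large, and we make no claim of practical efficiency.

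E2. The set $\hat G_n$ need not be convex. For a given $p$, a $d_p$-nearest member of $\mathscr G$ is a convex estimator that satisfies the $d_p$ bound of Theorem 2 and does not depend on $\alpha$.

E3. Let $(X_i,Y_i)$ be i.i.d., where $|Y_i|\le1$ and $X_i$ has a bounded density $\mu$. Suppose that $\{x:E(Y|X=x)\ge0\}\in\mathscr G$. Put $M_n(B)=n^{-1}\sum Y_iI\{X_i\in B\}$, and replace $f-\lambda$ by $\mu(x)E(Y|X=x)$. Restrict the margin and C1 to $B(0,3R)$, which contains every set that the estimator uses. Theorems 1 and 2 then hold with the same proofs, with Lemma 3 applied to the positive and negative parts of $Y$. This covers convex Bayes sets and convex images with bounded noise.

## 6. Proofs

### Macbeath regions

Fix $u$, use the coordinates of Section 3, and write $g=g(u)$. The upper boundary $\gamma(y)=\max\{z:(y,z)\in G\}$ is concave, with $\gamma(0)=g$ and $r/2\le\gamma\le R$ on $Q$. For $y\in Q$, the convex function $z\mapsto\phi(y,z)$ is at most $1/2$ at $0$ and equals $1$ at $\gamma(y)$. Hence

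$$|\phi(y,z)-1|\ge|z-\gamma(y)|/(2R),\qquad y\in Q,\ z\ge0.\tag{5}$$

Let $a_0$ be a supergradient of $\gamma$ at $0$. Since $\gamma\ge0$ for $|y|\le r$, we have $|a_0|\le g/r$. The function $\beta(y)=g+a_0\cdot y-\gamma(y)$ is convex and nonnegative, and it vanishes at $0$. Put

$$S_\tau=\{y\in Q:\beta(y)\le\tau,\ \beta(-y)\le\tau\},\qquad\Pi_\tau=\{(y,z):y\in S_\tau,\ |z-a_0\cdot y|\le\tau\}.$$

By convexity, $S_{k\tau}\subseteq kS_\tau$ for $k\ge1$.

LEMMA 1. *If $x=x_{u,t}$, $t\le1/2$ and $\tau=tg$, then $\frac12\Pi_\tau\subseteq K_x\subseteq(4R/r)\Pi_\tau$.*

PROOF. Let $y\in Q$. The two points $x\pm(y,z)$ lie on or below the graph of $\gamma$ if and only if

$$\beta(\pm y)\pm(z-a_0\cdot y)\le\tau.\tag{6}$$

On $\frac12\Pi_\tau$ this holds, and also $|z|\le\tau/2+g/4\le g/2$. Both points then have nonnegative height, so they belong to $G$.

Conversely, $K_x\subseteq B(0,R)$, so a point of $(r/2R)K_x$ has $y\in Q$ and satisfies (6). This gives $|z-a_0\cdot y|\le\tau$ and $\beta(\pm y)\le2\tau$. The point therefore lies in $2\Pi_\tau$. □

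The *shadow* of a set $B$ is $\operatorname{sh}B=\{x/|x|:x\in B\}$. The facts in the next lemma are essentially classical, and we include short proofs.

LEMMA 2. *Let $x=x_{u,t}$ with $0<t\le1/2$.*

(a) *$B(0,rt)\subseteq K_x$, and $ct^N\le v(x)\le Ct$.*

(b) *If $x'\in G\cap(x+sK_x)$ with $s>0$, then $K_{x'}\subseteq(1+s)K_x$ and $\delta(x')\le(1+s)t$. If $s<1$, then also $K_{x'}\supseteq(1-s)K_x$ and $\delta(x')\ge(1-s)t$.*

(c) *If $x'=x_{u,t'}$ with $t\le t'\le1/2$, then $K_{x'}\subseteq(t'/t)K_x$ and $v(x')\ge c(t'/t)v(x)$.*

(d) *$\sigma(\operatorname{sh}(x+K_x/10))\ge cv(x)/t$. If $B\subseteq x+sK_x$ and all points of $B$ have norm at least $r/2$, then $\sigma(\operatorname{sh}B)\le C(1+s)^Nv(x)/t$.*

(e) *If $t\le t_0$, a small constant, there is a set $D_x$ with $|D_x|\ge c/v(x)$ such that every $\eta\in D_x$ has the following properties. First, $|\eta|\le C/t$ and $\langle\eta,x\rangle\ge c/t$. Second, $\langle\eta,x'-x\rangle\le1$ for all $x'\in G$. Third,*

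$$x+K_x\subseteq\{x'\in G:\langle\eta,x'-x\rangle\ge-1\}\subseteq x+4(N+1)K_x.\tag{7}$$

PROOF. (a) We have $x+tG\subseteq G$, which gives the inclusion and the lower bound. The upper bound follows from Lemma 1.

For (b) and (c), note that if $x_1=\theta x_2+(1-\theta)x_3$ with $x_2,x_3\in G$ and $0\le\theta\le1$, then $K_{x_1}\supseteq\theta K_{x_2}$ and $\delta(x_1)\ge\theta\delta(x_2)$.

(b) The points $x^\pm=x\pm(x'-x)/s$ belong to $G$. Apply the observation to $x=(x'+sx^-)/(1+s)$ and to $x'=(1-s)x+sx^+$.

(c) Apply it to $x=(t/t')x'+(1-t/t')g(u)u$. The volume bound follows from Lemma 1, because $S_\tau$ increases with $\tau$.

(d) The set $x+K_x/10$ lies in the shell $\{0\le\delta\le2t\}$. By (a), the outward radial segment of length $rt$ from any point of $B$ lies in $x+(1+s)K_x$. Both claims follow by integration in polar coordinates.

(e) Let $P$ be the polar body of $G-x$, and let $\xi$ be its centroid. The polar of $K_x$ is $K_x^\circ=\operatorname{conv}(P\cup-P)\subseteq P-P$. The classical inclusion $\xi-P\subseteq N(P-\xi)$ gives $\xi+K_x^\circ/(N+1)\subseteq P$. Put

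$$D_x=\xi+K_x^\circ/(2N+2).$$

John's theorem gives $|D_x|\ge c/v(x)$. For $\eta\in D_x$ we have $\eta+K_x^\circ/(2N+2)\subseteq P$, which means that

$$\langle\eta,x'-x\rangle+\frac{\|x'-x\|_{K_x}}{2N+2}\le1,\qquad x'\in G.$$

This proves the second property and the right inclusion in (7). Taking $x'=0$ and using $\|x\|_{K_x}\ge(1-t)/t$ gives $\langle\eta,x\rangle\ge c/t$. Finally, $\eta\in P\subseteq K_x^\circ$. This gives the left inclusion in (7) and, by (a), the bound on $|\eta|$. □

### The exponential inequality

Put $Z_n(B)=M_n(B)-\int_B(f-\lambda)$. Parallelotopes below may lack some of their faces.

LEMMA 3. *Let $E$ be a convex body, $0<w\le|E|$ and $0<\kappa\le f_{\max}$. The probability that $|Z_n(B)|\ge\kappa|B|$ for some parallelotope $B\subseteq E$ with $|B|\ge w$ is at most*

$$C(|E|/w)^C\exp(-cn\kappa^2w).$$

PROOF. We may assume $n\kappa^2w\ge1$. By a dyadic decomposition it suffices to treat $w\le|B|\le2w$.

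Put $E$ in John's position and round each of the $2N$ half-spaces that define $B$. For each $i\ge0$ this gives a bracket $B_i^-\subseteq B\subseteq B_i^+$ with $|B_i^+\setminus B_i^-|\le2^{-i}w$, taken from a list of at most $(C2^i|E|/w)^C$ brackets.

Let $k$ be the least integer with $f_{\max}2^{-k}\le\kappa/2$. Then

$$Z_n(B)\le\frac{\kappa w}2+Z_n(B_0^+)+\sum_{i=1}^k\{Z_n(B_i^+)-Z_n(B_{i-1}^+)\}.$$

The random term of index $i$ is an average of bounded centered variables with variance at most $C2^{-i}w$. If $Z_n(B)\ge\kappa w$, then for some $i$ this term exceeds $\kappa w2^{-i/3}/20$. By Bernstein's inequality, for fixed brackets this has probability at most

$$\exp\{-cn\min(\kappa^2w2^{i/3},\ \kappa w2^{-i/3})\}\le\exp\{-c'n\kappa^2w2^{i/3}\},$$

where we used $2^i\le C/\kappa$. Sum over the pairs of brackets and over $i$. Lower deviations are treated in the same way, using $B_i^-$. □

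LEMMA 4. *Let $f\in\mathscr F$, let $x_0$ have depth $0<t\le1/3$, and let $T\ge T_0=\max(1,600R^2/r)$. Then*

$$P_f\Big\{\sup_{u\in\operatorname{sh}(x_0+K_{x_0}/2)}|\hat g(u)-g(u)|>Tt\Big\}\le CT^C\exp\{-cTn\,\omega_f(t)^2v(x_0)\}.$$

PROOF. Write $\omega=\omega_f(t)$. If $Tt\ge R$, the event is empty. If $Tn\omega^2v(x_0)$ is bounded by a constant, the inequality is trivial; by Lemma 2(a), this covers $Tt<1/n$. So assume that $1/n\le Tt<R$ and $Tn\omega^2v(x_0)\ge1$.

Let $\Omega$ be the event that $|Z_n(B)|<\omega|B|/2$ for every integer $j$ with $2^j\ge T$ and every parallelotope $B$ with

$$B\subseteq x_0+C_12^jK_{x_0},\qquad|B|\ge c_12^jv(x_0).\tag{8}$$

The constants $c_1,C_1$ are determined in Step 3. Summing Lemma 3 over $j$ bounds $P_f(\Omega^c)$ by the right-hand side of the lemma. From now on we work on $\Omega$.

Fix $u$ in the shadow. Put $t'=Tt/(15R)$, $x=x_{u,t'}$ and $\tau=t'g$. The ray in direction $u$ meets $x_0+K_{x_0}/2$ at a depth between $t/2$ and $3t/2\le t'$. Lemma 2(a)–(c) therefore gives

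$$x-x_0\in CTK_{x_0},\qquad K_x\subseteq CTK_{x_0},\qquad v(x)\ge cTv(x_0).\tag{9}$$

*Step 1: a reference window.* By John's theorem, there is a centered parallelotope that lies between $S_\tau/(N-1)$ and $S_\tau$. Shrink it by the factor $r/(48R)$, and round its matrix and the slope $a_0$ to the grid.

By Lemmas 1 and 2(a), $S_\tau$ contains a ball of radius $c\tau\ge c'/n$ about $0$. Rounding therefore changes the parallelotope by at most a factor $2$, in the sense of inclusion. We obtain a window $(W^*,a^*)$ with

$$3W^*\subseteq S_\tau,\qquad|(a^*-a_0)\cdot y|\le\tau\ \text{ on }3W^*,\qquad V:=|W^*|\ge cv(x)/\tau.\tag{10}$$

*Step 2: the defect of a window.* Let $(W,a)$ be any window with $|W|\ge V$. Put

$$\chi(y)=\gamma(y)-a\cdot y,\qquad\Delta=g-\min_\nu\max_{W_\nu}\chi.$$

If one point is chosen from each corner cell, the convex hull of these points contains $W$. Indeed, for $A$ the identity and any vector $l$, every point $y$ of the cell with $\nu=\operatorname{sign}l$ satisfies $l\cdot y\ge\sum|l_i|$. The general case is a linear image of this one.

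Concavity of $\chi$ now gives $\Delta\ge0$ and

$$\chi\ge g-\Delta\ \text{ on }W,\qquad\chi\ge g-\Delta/2\ \text{ on }W_0.\tag{11}$$

The first inequality says that $\beta(\pm y)\pm(a-a_0)\cdot y\le\Delta$ for $y\in W$. Hence

$$|(a-a_0)\cdot y|\le\Delta\ \text{ on }W,\qquad W\subseteq(1+2\Delta/\tau)S_\tau.\tag{12}$$

*Step 3: the local maximizers.* Put $h=(\tau+\Delta)/10$. Let $W'$ be a cell of the window, and let $\zeta\in[r/4,2R]$ satisfy $|\zeta-g|\le\Delta+2\tau$. We claim that

$$\begin{aligned}\chi\le\zeta\text{ on }W'\ &\Longrightarrow\ \hat z(W')\le\zeta+h,\\ \chi\ge\zeta\text{ on }W'\ &\Longrightarrow\ \hat z(W')\ge\zeta-h.\end{aligned}\tag{13}$$

Suppose that one implication fails, and put $s=|\hat z(W')-\zeta|>h$. Let $B$ be the parallelotope over $W'$ between the planes of slope $a$ with intercepts $\zeta$ and $\hat z(W')$. It lies in $\{z\ge0\}$.

In the first case, $B$ lies above the graph of $\gamma$, and $M_n(B)\ge0$ by the definition of $\hat z$. In the second case, $B\subseteq G$ and $M_n(B)\le0$. In both cases half of $B$ is at vertical distance at least $\tau/20$ from the graph. On that half, (5) gives

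$$|\phi-1|\ge\frac{\tau}{40R}\ge\frac{Ttr}{600R^2}\ge t.$$

So $\int_B(f-\lambda)$ is at most $-\omega|B|/2$ in the first case and at least $\omega|B|/2$ in the second. Thus $|Z_n(B)|\ge\omega|B|/2$.

On the other hand, $\tau+\Delta<10s$, so (12) and Lemma 1 give $B\subseteq x+C(s/\tau)K_x$. By (10), $|B|\ge c(s/\tau)v(x)$. In view of (9), $B$ satisfies (8), with suitable constants $c_1,C_1$, for the least $j$ such that $2^j\ge10sT/\tau$. This $j$ has $2^j\ge T$, which contradicts $\Omega$ and proves (13).

*Step 4: conclusion.* All values of $\chi$ on $3W$ lie in $[r/4,2R]$. Apply (13) with $\zeta=g-\Delta$ to the corner cell that attains the minimum in the definition of $\Delta$. Apply it also to $W_0$ with $\zeta=g-\Delta/2$, using (11). We get

$$\underline z\le g-\Delta+h\le g+\tau/10,$$

$$\overline z\ge3(g-\Delta/2-h)-2(g-\Delta+h)=g-\tau/2.$$

These bounds hold for every window with $|W|\ge V$.

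For the reference window, (10) gives $|\chi-g|\le2\tau$ on $3W^*$, so that $\Delta\le2\tau$ and $h\le\tau$. Apply (13) with $\zeta$ equal to the maximum, and then the minimum, of $\chi$ on a cell. This gives $|\hat z(W')-g|\le3\tau$ for all its cells. Hence $\underline z\ge g-3\tau$ and $\overline z\le g+15\tau$ for this window.

Both $L_V$ and $U_V$ are therefore within $15\tau\le Tt$ of $g$. The lemma follows from (4). □

PROOF OF THEOREM 1. Take $x_0=x_{u,t}$ and $T=T_0$ in Lemma 4. □

### Upper bounds on the risks

For a constant depth, the next lemma is an integral form of the count of Macbeath regions in Arya, Arya, da Fonseca and Mount (2022). The use of polarity is taken from there. The version with variable depth removes the logarithm at $p=p^*$.

LEMMA 5. *Let $t(u)$ be either a constant in $(0,t_0]$ or $\varepsilon_n(u)$. Then*

$$\int\frac{t(u)^{N+1}}{v_u(t(u))^2}\,\sigma(du)\le C.$$

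PROOF. By Lemma 2(a) and continuity of $v$, equation (1) has a smallest solution, and

$$cn^{-1/(2\alpha+1)}\le\varepsilon_n(u)\le Cn^{-1/(2\alpha+N)}\le t_0.\tag{14}$$

Write $x_u=x_{u,t(u)}$ and $\Theta_u=\operatorname{sh}D_{x_u}$. Lemma 2(e) gives $\sigma(\Theta_u)\ge ct(u)^N/v(x_u)$. By Fubini's theorem, it is enough to prove that, for each direction $\theta$,

$$\int_{\mathscr U}\frac{t(u)}{v(x_u)}\,\sigma(du)\le C,\qquad\mathscr U=\{u:\theta\in\Theta_u\}.\tag{15}$$

Let $\Gamma(s)$ be the cap of $G$ with outer normal $\theta$ and width $s$. For $u\in\mathscr U$, Lemma 2(e) provides $s_u\asymp t(u)$ such that

$$x_u+K_{x_u}\subseteq\Gamma(s_u),\qquad|\Gamma(s_u)|\asymp v(x_u).$$

The numbers $v(x_u)$, $u\in\mathscr U$, are comparable to one another. To see this, let $s_u\le s_{u'}$. Then $v(x_u)\le Cv(x_{u'})$ and $t(u)\le Ct(u')$. If $t=\varepsilon_n$, the reverse inequality $v(x_{u'})\le Cv(x_u)$ follows from (1). If $t$ is constant, it follows from $s_{u'}\le Cs_u$ and the bound $|\Gamma(ks)|\le k^N|\Gamma(s)|$ for $k\ge1$.

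The outward radial segment of length $rt(u)$ from $x_u$ lies in $\Gamma(s_u)$, and the caps $\Gamma(s)$ are nested. Hence

$$\int_{\mathscr U}t(u)\,\sigma(du)\le C\sup_{\mathscr U}|\Gamma(s_u)|\le C\inf_{\mathscr U}v(x_u).$$

This proves (15). □

Take $t=Ln^{-1/(2\alpha+N)}$ with a large constant $L$. Since $v_u(t)/t^N\ge c$, Lemma 5 gives

$$H(t)\le C\sup_{s\ge c}\,s\exp(-L^{2\alpha+N}s)\le1.$$

Together with (14) and the continuity of $H$, this shows that $\Psi_{n,\infty}(G)$ exists and that

$$\Psi_{n,\infty}(G)\le Cn^{-1/(2\alpha+N)}.\tag{16}$$

Call $x+K_x/10$ the *core* of $x$. Let $\mathscr X$ be a set of points whose depths are at most $t_0$ and bounded away from $0$. A *net* of $\mathscr X$ is a maximal subset $\{x_i\}$ with disjoint cores. It is finite. We write $K_i,v_i,t_i$ for $K_{x_i},v(x_i),\delta(x_i)$.

If the cores of $x$ and $x_i$ meet, Lemma 2(b) gives $K_x\subseteq\frac{11}9K_i$. Therefore

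$$\mathscr X\subseteq\bigcup_i(x_i+K_i/2).\tag{17}$$

Put $J(x)=n\delta(x)^{2\alpha}v(x)$ and $J_i=J(x_i)$. For a net of the surface $\{\delta=t\}$,

$$c\sum_ie^{-CJ_i}\le H(t)\le C\sum_ie^{-cJ_i}.\tag{18}$$

Indeed, $v_u(t)\asymp v_i$ on $\operatorname{sh}(x_i+K_i/2)$, by Lemma 2(b), (c). The right inequality then follows from (17) and Lemma 2(d). For the left one, regard $v_u(t)^{-1}\exp\{-nt^{2\alpha}v_u(t)\}$ as a function of $x$, with $u=x/|x|$, and integrate it over the cores. They are disjoint and lie in the shell $\{t/2\le\delta\le3t/2\}$.

PROOF OF THEOREM 2. If $t=s\varepsilon_n(u)\le1/3$ and $s\ge1$, then C1 and Lemma 2(c) give $n\omega_f(t)^2v_u(t)\ge cs$. The error never exceeds $R$. So Theorem 1 gives an exponential tail for $|\hat g(u)-g(u)|/\varepsilon_n(u)$, which proves the pointwise bound. For $p<\infty$ we may take $m\ge p$, and Minkowski's integral inequality gives the bound in $d_p$.

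For $p=\infty$, put $t=\Psi_{n,\infty}(G)$ and take a net of $\{\delta=t\}$. Since $t\ge\sup\varepsilon_n$, all $J_i\ge c$. By (17) and Lemma 4, and then by (18) and $H(t)\le1$,

$$P_f\{d_\infty(\hat G_n,G)>Tt\}\le CT^C\sum_ie^{-cTJ_i}\le CT^Ce^{-c'T}$$

for all $T$ larger than a constant. Integration over $T$ completes the proof. □

### Lower bounds

Fix $f\in\mathscr F^\circ_\alpha$ and $0<\kappa\le1$. The constants below do not depend on $\kappa$. We decrease $t_0$ when necessary.

CONSTRUCTION OF THE ALTERNATIVES. Let $x_1,\dots,x_k$ have depths at most $t_0$. For each $i$ choose $\eta_i\in D_{x_i}$, and let $\Gamma_i$ be the cap in (7). Then

$$\Gamma_i=G\cap\{l_i\ge1\},\qquad l_i(x)=\frac{\langle\eta_i,x\rangle}{\langle\eta_i,x_i\rangle-1}.$$

Lemma 2(e) gives $l_i\le(1+C_2t_i)\phi$ for a constant $C_2$. Put

$$\tau_i=C_2\kappa t_i\le1/8,\qquad\phi_i=(1-\kappa)\phi+\kappa\max(\phi,l_i).$$

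The function $\phi_i$ is the gauge of a convex body, and $\phi\le\phi_i\le(1+\tau_i)\phi$.

Let $\Sigma_i=\{l_i>\phi,\ |\phi-1|\le2\tau_i\}$. Define $f_i=f$ outside $\Sigma_i$, and

$$f_i=\min\{f,\ \lambda+b_1\operatorname{sign}(1-\phi_i)|1-\phi_i|^\alpha\}\quad\text{on }\Sigma_i.$$

For $S\subseteq\{1,\dots,k\}$ put

$$\phi_S=\max\big(\phi,\max_{i\in S}\phi_i\big),\qquad f_S=\min\big(f,\min_{i\in S}f_i\big)+m_SI\{|x|\le r/2\},$$

where the constant $m_S\ge0$ makes $f_S$ a density. Let $P_S$ be the law of the sample under $f_S$.

LEMMA 6. *Each $f_S$ belongs to $\mathscr F_\alpha$, and its level set has gauge $\phi_S$. Moreover,*

$$\mathrm{KL}(P_{\{i\}},P_f)\le C\kappa J_i,\qquad n\int\Big(\sqrt{f_{S\cup\{i\}}}-\sqrt{f_S}\Big)^2\le C\kappa J_i.$$

PROOF. Outside $\Sigma_i$, the numbers $\phi_i-1$ and $\phi-1$ have the same sign and agree within a factor $2$. On $\Sigma_i\cap\{\phi_i\le1\}$, the minimum defining $f_i$ equals its second entry. On $\Sigma_i\cap\{\phi_i>1\}$ we have $\lambda-f_i=\max\{\lambda-f,\ b_1(\phi_i-1)^\alpha\}$, and $\phi\le\phi_i$. It follows that $f_i$ has level set $\{\phi_i\le1\}$ and satisfies C1 and C2 relative to $\phi_i$, with constants $b_1$ and $b_2/2$.

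These conditions place $\lambda-f_i$ between two nondecreasing functions of $\phi_i$. They are therefore preserved when we take the minimum of the $f_i$ and the maximum of the $\phi_i$.

All the $\Sigma_i$ lie in a shell of width $Ct_0$, so $m_S\le Ct_0$. Also $\phi_S\le1/2$ on $B(0,r/2)$, and $\phi_S\le1$ on $B(0,r)$. Thus $f_S\in\mathscr F_\alpha$ if $t_0$ is small.

By (7) and Lemma 2(d), applied to $\Gamma_i\cap\partial G$, we have $|\Sigma_i|\le C\kappa v_i$. Wherever $f_i\ne f$, we have $f\ge\lambda/2$ and $f-f_i\le Ct_i^\alpha$. Hence

$$\int\frac{(f-f_i)^2}f\le C\kappa t_i^{2\alpha}v_i,\qquad m_{\{i\}}^2\le C\kappa t_i^{2\alpha}v_i.$$

The Kullback divergence is at most the $\chi^2$ divergence, so the first bound follows.

For the second, add $i$ to $S$. Outside $B(0,r/2)$ this changes $\sqrt{f_S}$ by at most $\sqrt f-\sqrt{f_i}$. On that ball it changes $f_S\ge\lambda$ by at most $m_{\{i\}}$. □

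The caps $\Gamma_i$ may overlap heavily, as they do near a vertex of a polytope. We call a family of points *separated* if the cap of each point misses the cores of all the others.

LEMMA 7. *Suppose that the cores of the $x_i$ are disjoint and that $\max J_i\le2\min J_i$. Then the family splits into at most $C$ separated subfamilies.*

PROOF. Suppose that $\Gamma_j$ meets the core of $x_i$. Applying (7) and Lemma 2(b) at a common point gives $K_i\subseteq CK_j$ and $t_i\le Ct_j$. Since $J_j\le2J_i$, it follows that $v_j\le Cv_i$.

If one symmetric convex body contains another of comparable volume, it lies in a bounded dilate of the smaller one. Hence $K_j\subseteq CK_i$. The core of $x_j$ thus lies in $x_i+CK_i$ and has volume at least $cv_i$. For each $i$ there are therefore at most $C$ such indices $j$.

Join each such pair by an edge. Every subgraph has average degree at most $2C$, so the graph can be colored with $2C+1$ colors. Each color class is separated. □

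For a separated family, let $O_i$ be the shadow of the core of $x_i$. Let $u\in O_i$, and let $x$ be a point of this core in direction $u$. Then $\phi(x)<1$, and $l_j(x)<1$ for $j\ne i$. On the other hand, $x-(rt_i/2)u\in x_i+K_i\subseteq\Gamma_i$. Therefore

$$l_i(u)\ge\max\big(\phi(u),\max_{j\ne i}l_j(u)\big)+ct_i,\qquad u\in O_i.$$

In particular, the sets $O_i$ are disjoint. The shape functions $g_S=1/\phi_S$ satisfy

$$g_{S'}(u)-g_S(u)\ge c\kappa t_i\qquad\text{if }u\in O_i,\ i\in S,\ i\notin S'.\tag{19}$$

PROOF OF THEOREM 3. (i) Use the single point $x_1=x_{u,t}$, with $\kappa=1$, and take $f'=f_{\{1\}}$. By (19), $g(u)-g'(u)\ge ct$. The claim follows from Lemma 6 and the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P',P)}$ [Tsybakov (2009), Lemma 2.6].

(ii) *The case $p<\infty$.* Take a net of the set of points $x_{u,\varepsilon_n(u)}$. Then all $J_i=1$. By (17) and Lemma 2(b), (d),

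$$\int\varepsilon_n^p\,d\sigma\le C\sum_it_i^{p-1}v_i.$$

By Lemma 7, we may pass to a separated subfamily for which this still holds, with a larger constant.

We first check that the alternatives lie in $\mathscr N$. Suppose that $l_i(u)>\phi(u)$, and let $x=u/l_i(u)$. Then $x\in\Gamma_i$, so $J(x)\le C$ by (7) and Lemma 2(b). Lemma 2(c) gives $\delta(x)\le C\varepsilon_n(u)$. Consequently $0\le g-g_S\le C\kappa\varepsilon_n$ for every $S$. Fix a constant $\kappa$ so small that all $f_S\in\mathscr N$.

We now use Assouad's argument. By the Hellinger bound of Lemma 6,

$$\int\min(dP_S,dP_{S\cup\{i\}})\ge\tfrac12(1-C/n)^{2n}\ge c.$$

Average the risk over all $S$, and on $O_i$ pair each $S\not\ni i$ with $S\cup\{i\}$. By (19) and Lemma 2(d), every estimator satisfies

$$\max_SE_S\,d_p(\tilde G,G_S)^p\ge c\sum_it_i^p\,\sigma(O_i)\ge c\,\Psi_{n,p}(G)^p.\tag{20}$$

To pass to the first moment, replace $\tilde G$ by a nearest $G_S$. This at most doubles the error, and the new error never exceeds $2\Psi_{n,p}(G)$. Applying (20) to the new estimator gives the claim.

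*The case $p=\infty$.* We first find a separated family of $k\ge1$ points, at a common depth $t\in[\Psi_{n,\infty}/3,\Psi_{n,\infty}]$, such that

$$\max_iJ_i\le C\log(k+1).\tag{21}$$

If $\Psi_{n,\infty}\le2\sup\varepsilon_n$, a single point $x_{u,\varepsilon_n(u)}$ will do.

Otherwise put $t=\Psi_{n,\infty}/2$, so that $H(t)>1$. By (18), a net of $\{\delta=t\}$ satisfies $\sum_ie^{-cJ_i}\ge c$, and all $J_i\ge c$. Let $k_j$ be the number of points with $2^j\le J_i<2^{j+1}$. The sum of $e^{-c2^{j-1}}$ over the possible values of $j$ is bounded. Hence $k_j\ge c'e^{c2^{j-1}}$ for some $j$. Lemma 7, applied to these points, yields (21).

Choose the constant $\kappa$ so small that each $f_{\{i\}}$ belongs to $\mathscr N$ and satisfies $\mathrm{KL}(P_{\{i\}},P_f)\le\frac12\log(k+1)$. By (19), the level sets of $f,f_{\{1\}},\dots,f_{\{k\}}$ are at mutual $d_\infty$-distance at least $ct$.

Under this bound on the divergences, Birgé's version of Fano's lemma applies [Massart (2007), Corollary 2.18]. It states that every test among the $k+1$ laws has success probability at most $2e/(2e+1)$ under one of them. The claim follows. □

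PROOF OF THEOREM 4. By (1) and Lemma 5,

$$\int\varepsilon_n^{p^*}d\sigma=n^{-2}\int\frac{\varepsilon_n(u)^{N+1}}{v_u(\varepsilon_n(u))^2}\,\sigma(du)\le Cn^{-2}.$$

This gives $\Psi_{n,p}\le C\psi_{n,p}$ for $p\le p^*$. For $p^*<p<\infty$, combine it with (14):

$$\int\varepsilon_n^p\,d\sigma\le Cn^{-2-(p-p^*)/(2\alpha+N)}=Cn^{-(p+N-1)/(2\alpha+N)}.$$

The case $p=\infty$ is (16). Theorem 2 now gives the upper bound on the maximal risk.

For the lower bound, apply Theorem 3(ii). If $p\le p^*$, take a ball and use Example 1. If $p>p^*$, take a polytope with a vertex in direction $u_0$, and put $t=n^{-1/(2\alpha+N)}$. For $|u-u_0|\le t$, the point $x_{u,t}$ is within $Ct$ of the vertex. The polytope lies in a pointed cone at that vertex, so $v_u(t)\le Ct^N$, with a constant depending on the polytope. By Lemma 2(c), $\varepsilon_n(u)\ge ct$ on this set of directions, which has measure at least $ct^{N-1}$. Hence

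$$\Psi_{n,p}\ge ct^{1+(N-1)/p}=c\,\psi_{n,p}.\qquad\square$$
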